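\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\bar{\mathcal{R}}_T}
\newcommand{\rr}{\mathcal{R}_T}

\begin{document}
\title{Risk Aversion Characterizes Tractable\\ Stochastic Convex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic convex bandit problem for a decision maker who ranks loss distributions by an arbitrary continuous criterion $\rho$. We prove that every fixed accuracy can be reached in a number of rounds polynomial in the dimension if and only if $\rho$ is risk-averse, meaning that it respects second-order stochastic dominance. Convexity of $\rho$ is not needed, and every other criterion requires exponentially many rounds. When the distribution is known, the same condition separates polynomial-time approximation from NP-hardness. We also quantify the cost of learning inside the tractable class. For translation invariant criteria it is determined, up to polynomial factors, by a certificate size. For every coherent risk measure the minimax average pseudo-regret is $\sup_{1/T\le p\le1}\rho(\mathrm{Bernoulli}(p))/\sqrt{pT}$, up to factors polynomial in the dimension and in $\ln T$.
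\end{abstract}

\section{Introduction}
In a stochastic convex bandit a player repeatedly picks a point $x$ from a convex set in $\R^d$ and sees the value at $x$ of a fresh random convex loss. A risk-neutral player cares about the expected loss. This is a convex function of $x$, and for that reason it can be minimized in a number of rounds polynomial in $d$. Rivera Cardoso and Xu \cite{RX} extended the polynomial guarantee to the Conditional Value at Risk ($CVaR$). They also treated mixtures of $CVaR$'s when there are finitely many equally likely scenarios.

Many other criteria are in use. A physician who tunes a combination of drugs may penalize the variance of the response, or may overweight rare outcomes at both extremes. A bank may use a higher moment of its loss, an average of quantiles that leaves out the far tail, or the most favorable of several capital rules. With a handful of actions the choice makes little qualitative difference, since the loss distribution of each action can be estimated separately. In high dimension this is impossible. We ask for which criteria the convexity of the losses still defeats the curse of dimensionality, and how fast those criteria can be learned.

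One might expect the answer to be the convex risk measures, as these keep the objective convex. The true class is larger. It consists of the criteria that are risk-averse in the sense of Rothschild and Stiglitz \cite{RS}: they never prefer a larger loss or a mean-preserving spread.

Our results are as follows.
\begin{enumerate}
\item \emph{A dichotomy} (Theorems \ref{t:upper} and \ref{t:lower}, the main result). If a continuous criterion is risk-averse, both regrets of \cite{RX} fall below any fixed $\epsilon$ after $\mathrm{poly}(d)$ rounds, with an absolute exponent. If it is not, both stay above a constant for $e^{\Omega(d)}$ rounds.
\item \emph{The rate for every coherent risk measure} (Theorem \ref{t:coherent}). It depends only on the risk assigned to Bernoulli losses. We need neither comonotone additivity nor a finite set of scenarios.
\item \emph{The cost of non-convexity} (Theorems \ref{t:cert} and \ref{t:worst}). For a translation invariant risk-averse criterion, the cost is the number of mixtures of $CVaR$'s needed to certify optimality. Among Lipschitz criteria its worst value is $\exp(\tilde\Theta(\epsilon^{-1/2}))$.
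\item \emph{A computational dichotomy} along the same boundary (Theorem \ref{t:np}).
\end{enumerate}
We do not optimize the exponent of $d$. The rates in items 2 and 3 concern the pseudo-regret.

\section{Related Work}
For the expected loss, cumulative regret $\mathrm{poly}(d)\sqrt T$, up to logarithms, was obtained in \cite{AFHKR}. Later work gives upper bounds with dimension factor $d^{3/2}$ \cite{FHLM,BJLR} and a lower bound with factor $d^{4/3}$ \cite{RH}. The closest paper to ours is \cite{RX}. For comonotone additive coherent measures on $N$ equally likely scenarios, it proves average pseudo-regret $\tilde O(N^2d^{16}/\sqrt T)$. Its bounds on the risk of the realized losses assume strong convexity. Other work with continuous actions treats particular criteria, such as $CVaR$ in convex games \cite{WSZ} and elicitable measures in linear models \cite{SM}. With finitely many arms there are results for mean-variance \cite{SLM}, for $CVaR$ \cite{WKS}, and for broad classes of criteria \cite{CMZ,PB}, some of which are not risk-averse. Estimation of general risk measures is studied in \cite{BT,PB}. We know of no earlier necessary and sufficient condition for polynomial dependence on the dimension.

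Mao and Wang \cite{MW} showed that translation invariant risk-averse criteria are infima of convex ones, which is a reason to expect our positive result. Several of our tools have precedents. Algorithm 2 builds an approximate convex Pareto set \cite{DY}, in coordinates that are also used to minimize symmetric norms \cite{CS}. Algorithm 3 follows the halving method \cite{Lit} and the use of certificates in query learning \cite{HPRW}. Its supermajority step resembles an argument in \cite{BHMZ}. Our lower bounds hide a spike on a convex body, as is done for the diameter problem in \cite{BGKKLS}. NP-hardness was known for particular criteria such as Value at Risk \cite{BeRi}, and our reduction adapts the one for quadratic programming in \cite{BeRo}.

\section{Preliminaries}
\subsection{Notation}
We write $B$ for the Euclidean unit ball, $\Delta_n$ for the probability simplex in $\R^n$, and $\one$ for the vector of ones. Vectors are compared coordinatewise. The letter $\kappa$ is an absolute constant whose value may vary. The set of laws on $[0,1]$ is $\mathcal P$. It is compact under the Wasserstein distance
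\[
W(\mu,\nu)=\inf_{Y\sim\mu,\,Y'\sim\nu}\E|Y-Y'|=\int_0^1|\mu((t,1])-\nu((t,1])|\,dt .
\]

\subsection{Criteria and Risk Aversion}
A \emph{criterion} is a function $\rho:\mathcal P\to\R$, where smaller is better. We write $\rho[Y]$ for its value on the law of $Y$, and $\rho[\{y_t\}]$ for its value on the empirical law of a finite sequence. Put
\[
\omega(t)=\sup\{|\rho(\mu)-\rho(\nu)|:W(\mu,\nu)\le t\}.
\]
If $\rho$ is continuous, then $\omega(1)<\infty$ and $\omega(t)\to0$ as $t\to0$.

Let $q_\mu$ be the nonincreasing quantile function of $\mu$. The $CVaR$ at level $\alpha\in(0,1]$ is $C_\alpha(\mu)=\alpha^{-1}\int_0^\alpha q_\mu$.

\begin{lemma}[{\cite[Section 4.A]{SS}}]\label{l:icx}
For boundedly supported laws $\mu,\nu$ the following are equivalent.
\begin{enumerate}
\item $\int u\,d\mu\le\int u\,d\nu$ for every nondecreasing convex $u$.
\item $C_\alpha(\mu)\le C_\alpha(\nu)$ for every $\alpha\in(0,1]$.
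\item There are $U\sim\mu$ and $V\sim\nu$ with $\E[V\mid U]\ge U$.
\end{enumerate}
\end{lemma}
We then write $\mu\preceq\nu$. This is second-order stochastic dominance, stated for losses.

\begin{definition}
A criterion is \emph{risk-averse} if $\mu\preceq\nu$ implies $\rho(\mu)\le\rho(\nu)$.
\end{definition}

Risk-averse criteria are \emph{monotone}: $Y\le Y'$ implies $\rho[Y]\le\rho[Y']$. We call $\rho$ \emph{translation invariant} if $\rho[Y+t]=\rho[Y]+t$. Such criteria are taken to be defined on all bounded random variables, and their order and convexity properties are assumed there. A \emph{coherent} risk measure is a monotone, translation invariant, positively homogeneous and subadditive criterion. Every such measure is a supremum of mixtures of $CVaR$'s, and we use this fact in the following form.

\begin{lemma}[\cite{Kus,JST}]\label{l:kus}
If $\rho$ is coherent, there is a family $\mathcal G$ of nondecreasing concave functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$ such that $\rho[Y]=\sup_{g\in\mathcal G}\int_0^1g(P(Y>t))\,dt$ whenever $0\le Y\le1$.
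\end{lemma}

\subsection{$CVaR$ Profiles}
Fix $n$. The \emph{profile} of $\mu$ is $c(\mu)=(C_{1/n}(\mu),\dots,C_{n/n}(\mu))$. For $c\in\R^n$ put $y_i(c)=ic_i-(i-1)c_{i-1}$, so that $y_i(c(\mu))$ is the average of $q_\mu$ over $((i-1)/n,i/n)$. The profiles of laws in $\mathcal P$ form the simplex
\[
Q_n=\{c:1\ge y_1(c)\ge\dots\ge y_n(c)\ge0\}\subset[0,1]^n .
\]
Let $\nu_c$ be the empirical law of $y_1(c),\dots,y_n(c)$, and write $\rho(c)=\rho(\nu_c)$. The oscillations of $q_\mu$ on the $n$ intervals sum to at most one. Hence $W(\mu,\nu_{c(\mu)})\le1/n$ and
\begin{equation}\label{e:disc}
|\rho(\mu)-\rho(c(\mu))|\le\omega(1/n).
\end{equation}
The function $\alpha C_\alpha(\nu_c)$ is affine between multiples of $1/n$, so $c\le c'$ implies $\nu_c\preceq\nu_{c'}$. Thus a risk-averse $\rho$ is nondecreasing on $Q_n$. If it is also translation invariant, then for every real $t$,
\begin{equation}\label{e:shift}
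c\le c'+t\one\quad\Longrightarrow\quad\rho(c)\le\rho(c')+t .
\end{equation}

\section{Problem Setup}
The player knows the criterion $\rho$, the horizon $T$, and a compact convex set $X\subset\R^d$ with nonempty interior. An \emph{instance} consists of a random variable $\xi$ and a loss $f(x,\xi)\in[0,1]$ that is convex and $G$-Lipschitz in $x$. The instance is unknown, and $G$ enters none of our upper bounds. In round $t$ the player chooses $x_t\in X$ and observes only $f(x_t,\xi_t)$, where the $\xi_t$ are independent copies of $\xi$.

Let $\mu_x$ be the law of $f(x,\xi)$. Put $h(x)=\rho(\mu_x)$, and let $h^*=h(x^*)$ be its minimum. Following \cite{RX}, the \emph{pseudo-regret} and the \emph{regret} are
\[
\pr=\frac1T\sum_{t=1}^Th(x_t)-h^*,\qquad
\rr=\rho[\{f(x_t,\xi_t)\}_{t=1}^T]-\min_{x\in X}\rho[\{f(x,\xi_t)\}_{t=1}^T].
\]
If $\rho$ is coherent, then $h$ is convex, Lipschitz and $[0,1]$-valued. In particular each coordinate of $c(\mu_x)$ is convex in $x$. For a general risk-averse $\rho$, the function $h$ need not be convex or quasi-convex.

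\section{A Finite-Time Concentration Result for Coherent Risk Measures}
For a coherent $\rho$, let $\varphi(p)$ be the risk of a Bernoulli$(p)$ loss, and define
\[
r(m)=\sup_{1/m\le p\le1}\frac{\varphi(p)}{\sqrt{pm}} .
\]
Note that $\sqrt m\,r(m)$ is nondecreasing and at least one.

\begin{theorem}\label{t:conc}
Let $\rho$ be coherent, and let $\hat\mu$ be the empirical law of $m$ independent samples from $\mu\in\mathcal P$. With probability at least $1-\delta$,
\[
|\rho(\hat\mu)-\rho(\mu)|\le4\sqrt{\ln(4m/\delta)}\;r(m).
\]
\end{theorem}
The proof controls the square roots of all tail probabilities at once, and then applies Lemma \ref{l:kus}. All proofs are in the appendix.

\section{Algorithm 1}
We begin with coherent risk measures. The algorithm follows the level sets $K_j=\{x\in X:h(x)\le\lambda_j\}$ as $\lambda_j$ decreases to $h^*$, and changes coordinates to keep them round. It uses the losses only through the following test, in which $e(m)=4\sqrt{\ln(8T^2/\delta)}\,r(m)$.

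\medskip\noindent\textsc{Test}$(x,\lambda,\eta)$. For $m=1,2,4,\dots$, play $x$ for $m$ rounds and let $\hat h$ be the risk of these $m$ losses. If $\hat h+e(m)\le\lambda$, answer yes. Otherwise, if $\hat h-e(m)>\lambda-\eta$, answer no. Otherwise continue.

\medskip\noindent\textbf{Algorithm 1.} Choose coordinates with $B\subset X\subset dB$. Put $\lambda_0=2$ and $\epsilon_j=2^{1-j}$. For $j=0,\dots,\lceil\log_2T\rceil$:
\begin{enumerate}
\item Find $\hat x$ and $\ell$ with $h(\hat x)\le\ell\le h^*+\epsilon_j/4$, and set $\lambda_{j+1}=\ell+\epsilon_j/4$.
\item Find affine coordinates in which $B\subset K_{j+1}\subset10d^{3/2}B$.
\end{enumerate}
Then play the current origin. Stop whenever the $T$ rounds are used up.

\medskip
The appendix implements both steps with polynomially many tests. A test lasts long only at a nearly optimal point, which keeps exploration cheap.

\begin{theorem}\label{t:coherent}
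Let $\rho$ be coherent and $\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 guarantees
\[
\pr\le(2d)^{\kappa}\ln^3(2T/\delta)\;r(T).
\]
For every algorithm, the supremum of $\E[\pr]$ over instances is at least $r(T)/40$, already for affine losses on $X=[0,1]$.
\end{theorem}

For the $CVaR$, $r(T)$ has order $\min\{1,(\alpha T)^{-1/2}\}$. The higher-moment and mean-semideviation measures of order $q$, both mentioned in \cite{RX}, have $\varphi(p)\asymp p^{1/q}$. Their rate is therefore $T^{-1/\max\{2,q\}}$. The entropic Value at Risk has $\varphi(p)\asymp1/\ln(e/p)$, and $r(T)$ decays only like $1/\ln T$.

The remaining algorithms use Algorithm 1 to minimize mixtures of $CVaR$'s. For $w\in\Delta_n$ put $v(w)=\min_{x\in X}w^\top c(\mu_x)$.

\begin{lemma}\label{l:solve}
Let $\eta,\delta\le1/4$. There is a procedure \textsc{Solve}$(w)$ that uses at most $(dn\ln(1/\delta)/\eta)^\kappa$ rounds and returns $x\in X$ and $\hat c\in Q_n$ such that, with probability at least $1-\delta$,
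\[
w^\top c(\mu_x)\le v(w)+\eta,\qquad\|\hat c-c(\mu_x)\|_\infty\le\eta .
\]
\end{lemma}

\section{Algorithm 2}
\subsection{Risk Aversion is Sufficient}
By \eqref{e:disc}, a continuous risk-averse objective is close to a nondecreasing function of $n$ convex functions, where $n$ does not depend on $d$. It is therefore enough to learn the efficient frontier of those $n$ functions. The non-convex part of the problem can then be solved without playing.

\medskip\noindent\textbf{Algorithm 2.} The inputs are $n$ and $\eta$.
\begin{enumerate}
\item For each $w$ in an $\eta$-net $\mathcal N$ of $\Delta_n$ in the $\ell_1$ norm, obtain $(x_w,\hat c_w)$ from \textsc{Solve}$(w)$.
\item Find probability weights $\pi$ on $\mathcal N$ that minimize $\rho(\sum_w\pi_w\hat c_w)$.
\item Play $\bar x=\sum_w\pi_wx_w$ in all remaining rounds.
\end{enumerate}

\begin{theorem}\label{t:upper}
Let $\rho$ be continuous and risk-averse, and let $\epsilon>0$. There is $A=A(\rho,\epsilon)$ such that, for every $d$, every $X$, every instance and every $T\ge Ad^\kappa$, Algorithm 2 with suitable parameters guarantees
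\[
\E[\pr]\le\epsilon\qquad\text{and}\qquad\E[\rr]\le\epsilon .
\]
\end{theorem}

\subsection{Risk Aversion is Necessary}
A single pair of laws on which risk aversion fails is enough to force an exponential search.

\begin{theorem}\label{t:lower}
Let $\rho$ be continuous and not risk-averse. There is $a=a(\rho)>0$ with the following property. For every $d\ge1/a$ there is an action set with $B\subset X\subset[-1,1]^d$ such that, whenever $1/a\le T\le e^{ad}$, every algorithm has
\[
\sup\E[\pr]\ge a\qquad\text{and}\qquad\sup\E[\rr]\ge a .
\]
The suprema are over instances with $1$-Lipschitz losses.
\end{theorem}

The main case is that of a monotone $\rho$. Such a criterion must prefer some loss to the average of two suitably coupled copies of it. We offer this choice in each of the $d$ coordinates, which creates exponentially many good actions around a bad center. A convex penalty then spoils all of them except in one hidden direction. The proof is unaffected if the player is told the whole law of the loss at each action it plays.

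The two theorems classify the usual criteria. Expected disutility is tractable exactly when the disutility is nondecreasing and convex. A probability weighting $\int_0^1g(P(Y>t))\,dt$, with $g$ continuous and nondecreasing, is tractable exactly when $g$ is concave. This excludes trimmed means and the inverse-S weightings of prospect theory.

The mean-variance criterion $\E Y+\lambda\operatorname{Var}Y$ with $\lambda\ge0$ has a threshold at $\lambda=1/2$. Its derivative along the segment from $\mu$ to $\nu$ is $\int(y+\lambda(y-m)^2)\,d(\nu-\mu)$, where $m$ is the current mean. For $\lambda\le1/2$ the integrand is convex and nondecreasing on $[0,1]$, so the criterion is tractable. For $\lambda>1/2$, slightly raising the lower atom of a Bernoulli$(p)$ loss with $1/(2\lambda)<p<1$ lowers the criterion, so it is intractable.

\section{Algorithm 3}
We now study the dependence on $\epsilon$. In this section $\rho$ is risk-averse and translation invariant, and $0<\epsilon\le1/2$. The relevant quantity is the number of lower bounds on mixtures of $CVaR$'s needed to rule out all clearly better profiles.

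\begin{definition}\label{d:cert}
The \emph{certificate number} $k(n,\epsilon)$ is the least $k\ge1$ with the following property. For every nonempty compact convex $P\subset Q_n$ there are $w_1,\dots,w_k\in\Delta_n$ such that, for all $c\in Q_n$,
\[
\rho(c)\le\min_P\rho-2\epsilon\quad\Longrightarrow\quad
w_i^\top c\le\min_{p\in P}w_i^\top p-\epsilon\ \text{ for some }i .
\]
\end{definition}

\begin{lemma}\label{l:k}
If $\rho$ is a minimum of $k$ convex risk measures, then $k(n,\epsilon)\le k$. In all cases, $\ln k(n,\epsilon)\le\kappa\epsilon^{-1/2}\ln(2n)$.
\end{lemma}

The right certificate depends on the unknown instance, so the player has to find it. Algorithm 3 keeps a list of desirable profiles and a list of possible proofs that none of them is attainable. Each call to \textsc{Solve} shortens one of the two lists by a fixed fraction.

Let $k=k(n,\epsilon)$, and fix a smallest $(\epsilon/8)$-net of $\Delta_n$ in $\ell_1$. A \emph{hypothesis at level $\lambda$} is a set
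\[
\{c\in Q_n:w_i^\top c\ge t_i\text{ for }i=1,\dots,k\}
\]
on which $\rho\ge\lambda+2\epsilon$, where each $w_i$ is in the net and each $t_i\in[-1,1]$ is a multiple of $\epsilon/8$.

\medskip\noindent\textbf{Algorithm 3.} All calls to \textsc{Solve} use $\eta=\epsilon/4$, and $S$ denotes the set of profiles returned so far. Make one arbitrary call. For $\lambda=\rho[0],\rho[0]+\epsilon,\dots$, up to $\rho[0]+1+\epsilon$, let $\mathcal A$ be a smallest $(\epsilon/4)$-net of $\{c\in Q_n:\rho(c)\le\lambda\}$ in $\ell_\infty$, contained in that set. While $\mathcal A$ is nonempty:
\begin{enumerate}
\item If a convex combination of $S$ has $\rho\le\lambda+4\epsilon$, play the same combination of the corresponding actions in all remaining rounds.
\item Let $\mathcal V$ be the family of hypotheses at level $\lambda$ that contain $S$. Let $D$ be the set of profiles that lie in at least a fraction $1-\frac1{n+2}$ of $\mathcal V$.
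\item Find $w\in\Delta_n$ such that at least a fraction $1/k$ of $\mathcal A$ satisfies $w^\top c\le t-\epsilon$, where $t=\min_{p\in D}w^\top p$.
\item Call \textsc{Solve}$(w)$. If the returned profile has $w^\top\hat c\ge t$, delete those points from $\mathcal A$.
\end{enumerate}
If all levels are exhausted, play arbitrarily.

\begin{theorem}\label{t:cert}
\emph{(a)} If $\omega(1/n)\le\epsilon$ and $T\ge k(n,\epsilon)\,(dn/\epsilon)^\kappa$, then Algorithm 3 guarantees $\E[\pr]\le10\epsilon$.

\emph{(b)} If $T\le k(n,\epsilon)/(6n\ln(3/\epsilon))$, then every algorithm has $\E[\pr]\ge\epsilon/4$ on some instance with $X=Q_n$ and losses in $[0,2]$.
\end{theorem}

The theorem counts rounds, and we make no claim about the running time of Algorithm 3. For homogeneous criteria the change of range in (b) is immaterial, and we obtain an exact condition.

\begin{corollary}\label{c:poly}
Let $\rho$ be any translation invariant, positively homogeneous criterion that is H\"older continuous on $\mathcal P$. Expected pseudo-regret $\epsilon$ is attainable for all $T\ge\mathrm{poly}(d,1/\epsilon)$ if and only if $\rho$ is risk-averse and $k(n,\epsilon)\le\mathrm{poly}(n,1/\epsilon)$.
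\end{corollary}

The last condition can fail. Consider
\[
\rho_0[Y]=\int_0^1\min\Big\{\alpha C_\alpha[Y]+(1-\alpha)\E Y,\ \ \E Y+\frac{\alpha(1-\alpha)}4\Big\}\,d\alpha .
\]
This criterion is risk-averse, translation invariant and $2$-Lipschitz for $W$. It is essentially the hardest criterion with these properties.

\begin{theorem}\label{t:worst}
If $\rho$ is risk-averse, translation invariant and $L$-Lipschitz for $W$, with $L\ge1$, then $\E[\pr]\le\epsilon$ is attainable for all $T\ge d^\kappa\exp(\kappa\epsilon^{-1/2}\ln(2L/\epsilon))$. For $\rho_0$, $X=[-1,1]^d$ and $T\le e^{d/8}/2$, every algorithm has $\E[\pr]\ge1/(64\pi^2d^2)$ on some instance.
\end{theorem}
Taking $d$ of order $\epsilon^{-1/2}$ shows that the power $\epsilon^{-1/2}$ in the exponent cannot be improved.

\section{Extension to Known Distributions}
Suppose now that nothing has to be learned. The input is a nonempty polytope $X$, given by rational inequalities, and a list of equally likely losses. Each loss is a maximum of rational affine functions and maps $X$ into $[0,1]$. The task is to compute $h^*$ to additive error $\epsilon$.

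\begin{theorem}\label{t:np}
Fix a continuous criterion $\rho$. If $\rho$ is risk-averse, then for every fixed $\epsilon>0$ the task can be solved, and an $\epsilon$-optimal action found, in polynomial time. Otherwise the task is NP-hard for some fixed $\epsilon>0$. For monotone $\rho$ the hardness holds with affine losses.
\end{theorem}

\appendix
\section{More Preliminaries}
\subsection{Standard Tools}
For a nonempty compact convex $Z\subset\R^n$, the minimax theorem gives
\begin{equation}\label{e:minimax}
\min_{z\in Z}\max_iz_i=\max_{w\in\Delta_n}\min_{z\in Z}w^\top z .
\end{equation}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical law of $m$ samples satisfies
\begin{equation}\label{e:dkw}
P(W(\hat\mu,\mu)>\eta)\le2e^{-2m\eta^2}.
\end{equation}

\begin{lemma}[\cite{LSV}]\label{l:lsv}
There is an absolute constant $\kappa_0$ such that the following holds. Let $R\ge2$, and let $K$ be a convex body of dimension at most $R$ with $B\subset K\subset RB$. Suppose an oracle answers yes whenever $x+R^{-\kappa_0}B\subset K$, and no whenever $x\notin K$. Given a unit vector $u$, one can find with $R^{\kappa_0}\ln(2/\delta)$ calls a point of $K$ that, with probability at least $1-\delta$, maximizes $u^\top x$ over $K$ to within $1/R$.
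\end{lemma}
The reduction in \cite{LSV} has polynomial tolerance and returns a nearly feasible, nearly optimal point with constant probability. For the stated form, shrink that point slightly toward the origin, check it with the oracle, repeat, and keep the best accepted point (or the origin if there is none).

\subsection{Concentration}
\begin{proof}[Proof of Theorem \ref{t:conc}]
Generate the samples as $q_\mu(U_i)$ with $U_i$ uniform, and let $F(p)$ be the fraction of the $U_i$ below $p$. If a tail event $\{Y>t\}$ has probability $p$, its empirical probability is $F(p)$.

The relative entropy between Bernoulli laws with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. So the Chernoff bound gives $P(|\sqrt{F(p)}-\sqrt p|>s)\le2e^{-ms^2}$. Take a union bound over $\sqrt p\in\{0,1/m,\dots,1\}$ and use the monotonicity of $F$. With probability at least $1-\delta$,
\[
\sup_p|\sqrt{F(p)}-\sqrt p|\le\beta/\sqrt m,\qquad\beta=2\sqrt{\ln(4m/\delta)} .
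\]

Let $g\in\mathcal G$, so that $g\le\varphi$, and let $p\le q$ with $\sqrt q-\sqrt p\le\beta/\sqrt m$. If $q\le1/m$, then $g(q)-g(p)\le\varphi(1/m)\le r(m)$. Otherwise concavity gives $g(p)\ge pg(q)/q$, and so
\[
g(q)-g(p)\le\varphi(q)\frac{q-p}q\le2\varphi(q)\frac{\sqrt q-\sqrt p}{\sqrt q}\le2\beta\,r(m).
\]
Integrate over $t$ and take the supremum over $g$ in Lemma \ref{l:kus}.
\end{proof}

\subsection{Hiding a Good Action}
\begin{lemma}\label{l:hide}
Let $\theta$ be a random parameter with finitely many values. Let $f$ and $f_\theta$ be instances with the same $X$ and $\xi$, and with objectives $h$ and $h_\theta$. Suppose that for some $m$ and some $\gamma,p>0$:
\begin{enumerate}
\item for each fixed $x$, $P_\theta(f_\theta(x,\cdot)\ne f(x,\cdot))\le p$;
\item $h\ge m+\gamma$ on $X$, while $\min_Xh_\theta\le m$ for every $\theta$.
\end{enumerate}
Then every algorithm has $\E[\pr]\ge\gamma(1-Tp)$ on some $f_\theta$.

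Suppose also that the losses lie in $[0,1]$, that $\rho$ is continuous, and that $\rho\ge m+\gamma$ on every finite mixture of the laws $\mu_x$ of $f$. Then on some $f_\theta$,
\[
\E[\rr]\ge\gamma-Tp\,\omega(1)-2\omega(T^{-1/4})-2\omega(1)T^{-1/4}.
\]
\end{lemma}
\begin{proof}
Run the algorithm on $f$ and on $f_\theta$ with the same scenarios and the same internal randomness. The first run is independent of $\theta$. By a union bound over its $T$ actions, the two runs coincide, and $f_\theta=f$ at every action played, with probability at least $1-Tp$. On that event $\pr\ge\gamma$ in the second run. Since $\pr\ge0$ always, the first claim follows.

Let $\hat\mu$ be the empirical law of the losses in the first run, and let $\bar\mu=T^{-1}\sum_t\mu_{x_t}$. For each $s$, the quantity $(\hat\mu-\bar\mu)((s,1])$ is an average of $T$ martingale differences bounded by one. Hence $\E W(\hat\mu,\bar\mu)\le T^{-1/2}$. By Markov's inequality,
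\[
\E\rho(\hat\mu)\ge m+\gamma-\omega(T^{-1/4})-\omega(1)T^{-1/4}.
\]
Passing to the second run costs at most $Tp\,\omega(1)$. The same estimate, applied at a fixed minimizer of $h_\theta$, bounds the expected benchmark in $\rr$ by $m+\omega(T^{-1/4})+\omega(1)T^{-1/4}$.
\end{proof}

\section{Analysis of Algorithm 1}
Call an answer to \textsc{Test}$(x,\lambda,\eta)$ \emph{valid} if it is yes and $h(x)\le\lambda$, or if it is no and $h(x)>\lambda-\eta$. Put $\Gamma=10d^{3/2}$. At the start of epoch $j$ we maintain
\begin{equation}\label{e:inv}
\epsilon_j/2\le\lambda_j-h^*\le\epsilon_j,\qquad B\subset K_j\subset\Gamma B .
\end{equation}
For $j=0$ we have $K_0=X$, and \eqref{e:inv} holds by John's theorem.

\begin{lemma}\label{l:epoch}
Assume \eqref{e:inv}, and assume that all answers are valid. Epoch $j$ can be carried out with $(2d)^\kappa\ln(2/\delta')$ tests so that, with probability at least $1-\delta'$, \eqref{e:inv} holds for $j+1$ and every test made has $\lambda-h^*\le(2d)^\kappa\eta$.
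\end{lemma}
\begin{proof}
Put $R=12\Gamma$ and $\tau=R^{-\kappa_0}$. All tests use $\eta=\tau\epsilon_j/(64\Gamma)$. All thresholds below are at most $h^*+3\epsilon_j$, which gives the last claim.

\emph{Step 1.} Consider the convex body
\[
E=\{(x,s):x\in X,\ h(x)\le\lambda_j+\epsilon_j(1+s),\ s\le1\}.
\]
It contains $B\times[-1,1]$. If $(x,s)\in E$, then $s\ge-2$, and $x^*+(x-x^*)/5\in K_j$ by convexity and \eqref{e:inv}. Thus $\|x\|\le11\Gamma$, and $E$ lies in the ball of radius $R$.

To decide membership, reject if $x\notin X$ or $s>1$, and otherwise test $x$ at threshold $\lambda_j+\epsilon_j(1+s)$. The answer is no outside $E$, and it is yes if $(x,s-\tau)\in E$. So Lemma \ref{l:lsv} lets us minimize $s$ over $E$ to within $1/4$. If the result is $(\hat x,\hat s)$, take $\ell=\lambda_j+\epsilon_j(1+\hat s)$. Then $\lambda_{j+1}-h^*\in[\epsilon_j/4,\epsilon_j/2]$, as required.

\emph{Step 2.} By convexity, $h\le\frac34\ell+\frac14\lambda_j\le\lambda_{j+1}$ on $\frac34\hat x+\frac14B$. Also $K_{j+1}\subset K_j$. After a translation and a dilation we therefore have $B\subset K_{j+1}\subset8\Gamma B$. If $x+\tau B\subset K_{j+1}$, extend the segment from $x^*$ to $x$ by length $\tau$. Convexity along this segment gives
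\[
h(x)\le\lambda_{j+1}-\frac{\tau}{16\Gamma}(\lambda_{j+1}-h^*)\le\lambda_{j+1}-\eta .
\]
Hence rejecting points outside $X$, and testing the others at threshold $\lambda_{j+1}$, gives the oracle of Lemma \ref{l:lsv} for $K_{j+1}$.

Maintain a simplex in $K_{j+1}$, starting from $\operatorname{conv}(0,e_1,\dots,e_d)$. Let $b_0,\dots,b_d$ be its barycentric coordinate functions. Approximately maximize each $\pm b_i$. Since $B\subset K_{j+1}$, we have $\max_{K_{j+1}}|b_i|\ge\|\nabla b_i\|$, so we find a point where $|b_i|$ is at least half its maximum. If $|b_i|\ge2$ there, replace vertex $i$ by that point and start again. Each replacement at least doubles the volume, so there are at most $\log_2(d!\,(16\Gamma)^d)$ of them.

At the end $|b_i|\le4$ on $K_{j+1}$ for all $i$. In the coordinates $(b_1,\dots,b_d)$, the body contains the standard simplex and lies in $[-4,4]^d$. It thus contains a ball of radius $1/(2d)$, and lies within distance $5\sqrt d$ of its center. Rescaling gives \eqref{e:inv}. There were $\mathrm{poly}(d)$ optimizations, and we split $\delta'$ equally among them.
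\end{proof}

\begin{proof}[Proof of Theorem \ref{t:coherent}]
\emph{Upper bound.} At most $T$ estimates are formed, each from fresh samples. By Theorem \ref{t:conc}, all of them satisfy $|\hat h-h(x)|\le e(m)$ with probability at least $1-\delta/2$. On this event the run agrees with an idealized run, in which inaccurate estimates are replaced by true values and tests unfinished at time $T$ or begun later are answered exactly. All answers in the idealized run are valid. By Lemma \ref{l:epoch}, all its epochs succeed with probability at least $1-\delta/2$, using at most $(2d)^\kappa\ln^2(2T/\delta)$ tests in total.

Suppose a test continues after a batch of size $m$. Then $\lambda-e(m)<\hat h\le\lambda-\eta+e(m)$, so $\eta<2e(m)$ and $h(x)\le\lambda+2e(m)$. It follows that $h(x)-h^*\le(2d)^\kappa e(m)$. The next batch has size $2m$, and $m\,e(m)\le\sqrt{mT}\,e(T)$ for $m\le T$. The first batch costs at most one. Summing over powers of two, each test contributes at most $(2d)^\kappa Te(T)$ to $T\pr$. The final action has $h-h^*\le1/T$. Multiplying by the number of tests proves the bound.

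\emph{Lower bound.} Fix $q\in[1/T,1]$. Divide $[0,\arcsin\sqrt q]$ into $\lceil\pi\sqrt{qT}\rceil\le5\sqrt{qT}$ equal parts, each of length at most $1/(2\sqrt T)$. Since $\varphi(0)=0$, some part $[s,s']$ gives $p=\sin^2s$ and $p'=\sin^2s'$ with
\[
2\gamma:=\varphi(p')-\varphi(p)\ge\frac{\varphi(q)}{5\sqrt{qT}} .
\]
The Hellinger affinity of the two Bernoulli laws is $\cos(s'-s)$. So their $T$-fold products are at total variation distance at most $(1-\cos^{2T}(s'-s))^{1/2}\le1/2$.

Let $b=(\varphi(p)+\varphi(p'))/2$ and $f(x,\xi)=(1-x)b+x\xi$, where $\xi$ is Bernoulli with mean $p$ or $p'$. By coherence, $h(x)=b-\gamma x$ or $h(x)=b+\gamma x$. If $\bar x$ is the average action, the pseudo-regrets are $\gamma(1-\bar x)$ and $\gamma\bar x$. Their expectations sum to at least $\gamma/2$, so one of them is at least $\varphi(q)/(40\sqrt{qT})$. Take the supremum over $q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:solve}]
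The measure $\sum_iw_iC_{i/n}$ is coherent and has $\varphi(p)\le\min\{1,np\}$. Hence $r(m)\le\sqrt{n/m}$. Run Algorithm 1 with confidence $\delta/2$ and a horizon for which its bound is at most $\eta$. By convexity, the average $x$ of the actions played is $\eta$-optimal. Then play $x$ repeatedly and return the empirical profile. Theorem \ref{t:conc}, applied to each $C_{i/n}$, bounds its error.
\end{proof}

\section{Analysis of Algorithm 2}
\subsection{Sufficiency}
\begin{proof}[Proof of Theorem \ref{t:upper}]
We may assume $\epsilon\le1/4$, and it suffices to bound both expectations by $O((1+\omega(1))\epsilon)$. Choose $n$ with $\omega(1/n)\le\epsilon$. The criterion is continuous and nondecreasing on the compact set $Q_n$. So there is $\eta\in(0,1/4]$ such that $\omega(2\eta)\le\epsilon$ and
\begin{equation}\label{e:robust}
c,c'\in Q_n,\quad c\le c'+3\eta\one\quad\Longrightarrow\quad\rho(c)\le\rho(c')+\epsilon .
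\end{equation}
Give each call failure probability $\epsilon/|\mathcal N|$. Step 1 takes $T_0\le A_0(\rho,\epsilon)d^\kappa$ rounds. Assume that all calls succeed.

Let $c^*=c(\mu_{x^*})$. Given $w\in\Delta_n$, take $w'\in\mathcal N$ within distance $\eta$ of it. Then
\[
w^\top(\hat c_{w'}-c^*)\le w'^\top(\hat c_{w'}-c^*)+\eta\le3\eta .
\]
By \eqref{e:minimax}, some convex combination of the $\hat c_w$ is at most $c^*+3\eta\one$. So the combination $\bar c$ chosen in Step 2 has $\rho(\bar c)\le\rho(c^*)+\epsilon$. Convexity of the profile gives $c(\mu_{\bar x})\le\bar c+\eta\one$. By \eqref{e:robust} and \eqref{e:disc},
\[
h(\bar x)\le h^*+4\epsilon .
\]
This bounds $\E[\pr]$ as soon as $T\ge T_0/\epsilon$.

For $\rr$, assume also that $T\ge T_0/\eta$ and $T\ge\kappa\eta^{-2}d\ln(3d/(\eta\epsilon))$. By \eqref{e:dkw}, with probability at least $1-\epsilon$ the empirical law of the player's losses is within $2\eta$ of $\mu_{\bar x}$. Its risk is then at most $h^*+5\epsilon$.

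It remains to bound the benchmark from below. Use coordinates with $B\subset X\subset dB$, and take an $\eta$-net of $X$ with at most $(3d/\eta)^d$ points. By \eqref{e:dkw}, with probability at least $1-\epsilon$ the empirical risk of every net point is at least $h^*-\epsilon$. For any $x\in X$, some net point has the form $x'=(1-\eta)x+\eta u$ with $u\in B\subset X$. Then $f(x',\xi_t)\le\min\{1,f(x,\xi_t)+\eta\}$ for all $t$. By monotonicity and continuity, the empirical risk of $x$ is at least $h^*-2\epsilon$. Hence $\rr\le7\epsilon$ with probability at least $1-3\epsilon$, and $\rr\le\omega(1)$ always.
\end{proof}

\subsection{Necessity}
We first reduce a failure of risk aversion to one of two simple forms. The averaging argument is a familiar one for law invariant functionals.

\begin{lemma}\label{l:witness}
If $\rho$ is continuous and not risk-averse, one of the following holds for some $[0,1]$-valued $Y,Y'$.
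\begin{enumerate}
\item[(I)] $Y\le Y'$ and $\rho[Y']<\rho[Y]$.
\item[(II)] $\rho$ is monotone, $(Y,Y')$ is exchangeable, and $\rho[Y]<\rho[(Y+Y')/2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose neither holds, so that $\rho$ is monotone. Randomly swapping two variables with the same law makes them exchangeable, and changes neither that law nor their average. Hence averaging two variables with the same law never increases $\rho$.

Let $\mu\preceq\nu$, and take $U,V$ as in Lemma \ref{l:icx}. Let $V_1,V_2,\dots$ be conditionally independent copies of $V$ given $U$, and let $M_j$ be the average of the first $2^j$. Then $M_{j+1}$ is the average of two variables distributed as $M_j$, so $\rho[M_j]\le\rho(\nu)$ for all $j$. Also $M_j\to\E[V\mid U]\ge U$ in $L^2$. Continuity and monotonicity give $\rho(\mu)\le\rho(\nu)$. So $\rho$ is risk-averse, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
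Write $\langle x,y\rangle=x^\top y/d$ and $|x|_d=\langle x,x\rangle^{1/2}$. We verify all the assumptions of Lemma \ref{l:hide} for large $d$, with $\gamma>0$ independent of $d$ and $p=e^{-\Omega(d)}$. The theorem then follows by taking $a$ small.

\emph{Case (I).} Let $X=[-1,1]^d$, let $\theta$ be uniform on $\{-1,1\}^d$, and set
\[
f=Y,\qquad f_\theta=Y+(Y'-Y)\,[2\langle x,\theta\rangle-1]_+ .
\]
These losses are convex, lie in $[0,1]$, and are $1$-Lipschitz for $d\ge4$. Hoeffding's inequality gives $p=e^{-d/8}$. Every mixture of actions under $f$ has the law of $Y$, while $h_\theta(\theta)=\rho[Y']$.

\emph{Case (II): the construction.} For $u\in[-1,1]$ put
\[
Z(u)=\tfrac{1+u}2Y+\tfrac{1-u}2Y',\qquad\beta=\rho[Z(0)]-\rho[Y]>0 .
\]
Consider the laws of $[-1,1]$-valued variables $V$, independent of $(Y,Y')$, for which $\rho[Z(V)]\le\rho[Y]$. They form a weakly compact set that contains the point mass at $1$ and not the point mass at $0$. So $\E V^2$ has a minimum $s^2>0$ on this set, attained by some $V^*$. Choose $\eta\in(0,s)$ with $\omega(2\eta/s)\le\beta/2$. By compactness and the minimality of $s$, there is $\beta'\in(0,\beta/2]$ such that
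\begin{equation}\label{e:small}
\E V^2\le s^2-s\eta\quad\Longrightarrow\quad\rho[Z(V)]\ge\rho[Y]+\beta' .
\end{equation}
None of these constants depends on $d$.

Let $X=\{x\in[-1,1]^d:|x|_d\le s\}$. Let $z_1,\dots,z_d$ be the averages of the quantile function of $V^*$ over $d$ equal intervals. By Jensen's inequality $z\in X$. Obtain $\theta\in X$ by multiplying the coordinates of $z$ by independent uniform signs. Define
\[
\psi(x)=\frac1s\max_{|u|_d\le1}[\langle u,x\rangle-\eta]_+=\frac{[\,|x|_d-\eta]_+}s,
\qquad
\psi_\theta(x)=\frac1s\max_{\substack{|u|_d\le1\\ \langle u,\theta\rangle\le\eta}}[\langle u,x\rangle-\eta]_+ .
\]
The scenario is $\xi=(I,Y,Y')$, with $I$ uniform on $\{1,\dots,d\}$ and independent of $(Y,Y')$. Set
\[
f(x,\xi)=\max\{Z(x_I),\psi(x)\},\qquad f_\theta(x,\xi)=\max\{Z(x_I),\psi_\theta(x)\}.
\]
These losses are convex and lie in $[0,1]$. For $d\ge s^{-2}$ they are $1$-Lipschitz and $B\subset X$.

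\emph{The direction is hidden.} The two penalties agree at $0$. At $x\ne0$ they agree unless $\langle x/|x|_d,\theta\rangle>\eta$. Since $|z_i|\le1$, Hoeffding's inequality bounds the probability of this by $p=e^{-\eta^2d/2}$.

\emph{The action $\theta$ is good.} We have $\psi_\theta(\theta)=0$. By exchangeability, $f_\theta(\theta,\xi)$ has the law of $Z(z_I)$. The variables $z_I$ and $V^*$ can be coupled with $\E|z_I-V^*|\le2/d$. Therefore
\[
h_\theta(\theta)\le\rho[Y]+\omega(1/d)\le\rho[Y]+\beta'/2
\]
for large $d$.

\emph{Under $f$ every mixture is bad.} Let $x$ be a random action independent of $\xi$. Note that $\E x_I^2=\E|x|_d^2$. If this is at most $s^2-s\eta$, then monotonicity and \eqref{e:small} give $\rho[f(x,\xi)]\ge\rho[Y]+\beta'$. Otherwise $\E|x|_d\ge\E|x|_d^2/s\ge s-\eta$, so
\[
\E[1-f(x,\xi)]\le1-\E\psi(x)\le2\eta/s .
\]
The law of the loss is then within $2\eta/s$ of the point mass at $1$. Hence
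\[
\rho[f(x,\xi)]\ge\rho[1]-\beta/2\ge\rho[Z(0)]-\beta/2\ge\rho[Y]+\beta' .
\]
Lemma \ref{l:hide} applies with $m=\rho[Y]+\beta'/2$ and $\gamma=\beta'/2$.
\end{proof}

\section{Analysis of Algorithm 3}
\subsection{The Certificate Number}
\begin{proof}[Proof of Lemma \ref{l:k}]
Fix $P$, and let $A=\{c\in Q_n:\rho(c)\le\min_P\rho-2\epsilon\}$. By \eqref{e:shift}, $\max_i(p_i-c_i)\ge2\epsilon$ for all $p\in P$ and $c\in A$. For a nonempty compact convex $A'\subset A$, apply \eqref{e:minimax} to $P-A'$. This gives one $w$ with $w^\top c\le\min_{p\in P}w^\top p-2\epsilon$ for all $c\in A'$. If $\rho$ is a minimum of $k$ convex risk measures, then $A$ is a union of at most $k$ such sets. This proves the first claim.

When $A'$ is a single point, the resulting $w$ serves all profiles within $\ell_\infty$ distance $\epsilon$ of it. So $k(n,\epsilon)$ is at most the number of sets of diameter $\epsilon$ needed to cover $Q_n$. For $c\in Q_n$, the map $i\mapsto ic_i$ extends to a concave $1$-Lipschitz function $H$ on $[0,\infty)$ with $H(0)=0$. To locate $c$ within $\epsilon/2$, it suffices to approximate each function $2^{-j}H(2^j\,\cdot)$ on $[1,2]$ within $\epsilon/2$, for $0\le j\le\log_2n$. Uniformly bounded $1$-Lipschitz concave functions on a unit interval have metric entropy $O(\epsilon^{-1/2})$ in the uniform norm \cite{Bro}. Summing over $j$ proves the second claim.
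\end{proof}

\subsection{The Upper Bound}
\begin{lemma}\label{l:steps}
Steps 2 and 3 are well defined, and each level makes $O(kn^2\ln(2/\epsilon))$ calls.
\end{lemma}
\begin{proof}
If Step 2 is reached, then $\rho>\lambda+4\epsilon$ on $P=\operatorname{conv}S$. Take $w_1,\dots,w_k$ from Definition \ref{d:cert}, and put $v_i=\min_{p\in P}w_i^\top p$. Round $w_i$ to a net point $w_i'$, and pick a multiple $t_i$ of $\epsilon/8$ in $[v_i-\epsilon/4,v_i-\epsilon/8]$. Every $p\in P$ satisfies $w_i'^\top p\ge t_i$ for all $i$. Every $c$ with $\rho(c)\le\lambda+2\epsilon$ satisfies $w_i'^\top c\le v_i-7\epsilon/8<t_i$ for some $i$. We have built a hypothesis containing $S$, so $\mathcal V$ is nonempty.

The set $D$ is compact and contains $S$. By Carath\'eodory's theorem, each point of $\operatorname{conv}D$ is a convex combination of $n+1$ points of $D$. At most a fraction $\frac{n+1}{n+2}$ of $\mathcal V$ misses one of these points, so some hypothesis contains them all. Hypotheses are convex, and therefore $\rho\ge\lambda+2\epsilon$ on $\operatorname{conv}D$. Apply Definition \ref{d:cert} to $\operatorname{conv}D$. The resulting $k$ vectors serve all of $\mathcal A$, so one of them can be used in Step 3.

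If $w^\top\hat c\ge t$ in Step 4, then $\mathcal A$ loses a fraction at least $1/k$. Otherwise $\hat c\notin D$, so adding $\hat c$ to $S$ removes more than a fraction $1/(n+2)$ of $\mathcal V$. At the start of a level, $\ln|\mathcal A|=O(n\ln(2/\epsilon))$ and $\ln|\mathcal V|=O(kn\ln(2/\epsilon))$. Both families are nonempty whenever Step 4 is reached, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cert}(a)]
There are at most $M=O(kn^2\epsilon^{-1}\ln(2/\epsilon))$ calls in total. Give each one failure probability $\epsilon/M$. By Lemmas \ref{l:solve} and \ref{l:k}, together they use at most $k(dn/\epsilon)^\kappa$ rounds. Assume that they all succeed.

Let $c^*=c(\mu_{x^*})$, and suppose $\lambda\ge\rho(c^*)$. Then $\mathcal A$ initially contains a point $c$ within $\epsilon/4$ of $c^*$. Whenever Step 4 deletes points, we have $v(w)\ge w^\top\hat c-\epsilon/2\ge t-\epsilon/2$, and so
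\[
w^\top c\ge w^\top c^*-\epsilon/4\ge t-3\epsilon/4 .
\]
Thus $c$ is never deleted. It follows that the algorithm commits in Step 1 at some level $\lambda\le\rho(c^*)+\epsilon$.

By convexity of the profile and \eqref{e:shift}, the chosen action $\bar x$ has $\rho(c(\mu_{\bar x}))\le\lambda+4\epsilon+\epsilon/4$. By \eqref{e:disc}, $h(\bar x)\le h^*+8\epsilon$. The oscillation of $\rho$ on $\mathcal P$ is one. So the failure event and the exploration rounds each add at most $\epsilon$ to $\E[\pr]$, after increasing $\kappa$.
\end{proof}

\subsection{The Lower Bounds}
\begin{proof}[Proof of Theorem \ref{t:cert}(b)]
We may assume $k=k(n,\epsilon)\ge2$. Take $P$ for which $k-1$ vectors do not suffice. Put $m_P=\min_P\rho$ and $v_P(w)=\min_{c\in P}w^\top c$. Let $\Theta_0$ be an $(\epsilon/2)$-net in $\ell_\infty$ of $\{c\in Q_n:\rho(c)\le m_P-2\epsilon\}$, contained in that set, with $|\Theta_0|\le(3/\epsilon)^n$.

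Say that $w$ \emph{excludes} $\theta$ if $w^\top\theta<v_P(w)-3\epsilon/2$. Vectors that together exclude all of $\Theta_0$ satisfy Definition \ref{d:cert} for $P$, so there must be at least $k$ of them. Put $p=3n\ln(3/\epsilon)/k$. If every nonempty subset of $\Theta_0$ had a fraction at least $p$ excluded by a single vector, a greedy choice would exclude $\Theta_0$ with at most $\lfloor k/3\rfloor+1<k$ vectors. Hence there is a nonempty $\Theta\subset\Theta_0$ of which every $w$ excludes a fraction less than $p$. Draw $\theta$ uniformly from $\Theta$.

On $X=Q_n$ define
\[
\psi(x)=\max_{w\in\Delta_n}[v_P(w)-3\epsilon/2-w^\top x]_+ .
\]
Define $\psi_\theta$ by the same formula with $w$ restricted to vectors that do not exclude $\theta$, an empty maximum being zero. With $I$ uniform on $\{1,\dots,n\}$, the losses
\[
f=y_I(x)+\psi(x),\qquad f_\theta=y_I(x)+\psi_\theta(x)
\]
are convex and Lipschitz, and lie in $[0,2]$.

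For a given $x$, fix a maximizer $w$ in $\psi(x)$. The two losses agree at $x$ unless $w$ excludes $\theta$, which has probability at most $p$. Next, $\psi_\theta(\theta)=0$, so $h_\theta(\theta)\le m_P-2\epsilon$. Finally, $v_P(w)-w^\top x\le\psi(x)+3\epsilon/2$ for all $w$. By \eqref{e:minimax}, some point of $P$ is at most $x+(\psi(x)+3\epsilon/2)\one$. By \eqref{e:shift},
\[
h(x)=\rho(x)+\psi(x)\ge m_P-3\epsilon/2 .
\]
Apply Lemma \ref{l:hide} with $\gamma=\epsilon/2$ and $Tp\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:poly}]
H\"older continuity lets us take $n=\mathrm{poly}(1/\epsilon)$ in Theorem \ref{t:cert}(a), which gives sufficiency. Conversely, a polynomial bound forces risk aversion on $\mathcal P$ by Theorem \ref{t:lower}. Translation invariance and homogeneity extend it to all bounded laws. Halving the losses in Theorem \ref{t:cert}(b) shows that expected pseudo-regret $\epsilon/9$ in dimension $n$ needs more than $k(n,\epsilon)/(6n\ln(3/\epsilon))$ rounds. So $k(n,\epsilon)$ is polynomially bounded.
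\end{proof}

\begin{proof}[Proof of Theorem \ref{t:worst}]
For the upper bound, use Theorem \ref{t:cert}(a) and Lemma \ref{l:k} with accuracy $\epsilon/10$ and $n=\lceil10L/\epsilon\rceil$.

For the lower bound, let $x\in[-1,1]^d$ and $u\in(0,1)$, and put
\[
q_x(u)=\frac34-\frac u2+\frac{x_{\lceil du\rceil}}{4\pi d}\sin(2\pi du),\qquad b=\frac1{8\pi^2d^2}.
\]
The function $q_x$ is continuous and nonincreasing, takes values in $[1/4,3/4]$, and has mean $1/2$. Moreover
\[
\int_0^\alpha q_x-\frac\alpha2=\frac{\alpha(1-\alpha)}4+b\,x_{\lceil d\alpha\rceil}\big(1-\cos(2\pi d\alpha)\big).
\]
For $U$ uniform on $(0,1)$ this gives $\rho_0[q_x(U)]=\frac{13}{24}-b\psi(x)$, where
\[
\psi(x)=\frac1d\sum_j[-x_j]_+=\max_{\sigma\in\{-1,1\}^d}\frac{(\sigma-\one)^\top x}{2d}.
\]

Let $\theta$ be uniform on $\{-1,1\}^d$, and define $\psi_\theta$ by restricting the maximum to $\sigma^\top\theta\le d/2$. The losses $f=q_x(U)+b\psi(x)$ and $f_\theta=q_x(U)+b\psi_\theta(x)$ are convex and lie in $[0,1]$. Under $f$ the objective is constant, and $\psi_\theta(\theta)\le\psi(\theta)-1/4$. At a given $x$ the losses agree unless a fixed maximizer $\sigma$ has $\sigma^\top\theta>d/2$, which has probability at most $e^{-d/8}$. Apply Lemma \ref{l:hide} with $\gamma=b/4$.
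\end{proof}

\section{Analysis for Known Distributions}
A Label Cover instance is a bipartite graph with a left alphabet, a right alphabet, and for each edge $e$ a map $\pi_e$ from left labels to right labels. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges \cite{ALMSS,Raz}.

\begin{proof}[Proof of Theorem \ref{t:np}]
Let $\rho$ be risk-averse, and run Algorithm 2 with a rational net. By the formula $C_\alpha[Y]=\min_z\{z+\alpha^{-1}\E[Y-z]_+\}$ of \cite{RU}, each call to \textsc{Solve} is a linear program. Both $n$ and $|\mathcal N|$ are constants. By uniform continuity, at an extra error $\epsilon$ we may restrict the weights in Step 2 to a fixed finite grid, and replace $\rho$ on $Q_n$ by a fixed finite table of rational values. The proof of Theorem \ref{t:upper} shows that $\bar x$ is $O(\epsilon)$-optimal. By \eqref{e:disc}, the table also gives its value to within $O(\epsilon)$.

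Suppose $\rho$ is not risk-averse, and take $(Y,Y')$ from Lemma \ref{l:witness}. By continuity we may assume that the pair is uniform on a finite list of rational pairs, while keeping (I) or (II).

Given a Label Cover instance, let $X$ consist of all assignments of a probability vector $p_u$ over labels to each vertex $u$, such that $\pi_e$ maps the law $p_u$ to the law $p_v$ for every edge $e=(u,v)$. If this polytope is empty, the instance is not satisfiable, and linear programming detects this. Otherwise draw a uniform edge $(u,v)$ and a uniform sign vector $\sigma$ indexed by the right alphabet, independently of each other and of $(Y,Y')$. Put $V=\sigma^\top p_v\in[-1,1]$. There are polynomially many equally likely scenarios, and in each of them $V$ is linear in the action.

A satisfying labeling gives an action with $|V|=1$ in every scenario. Conversely, given any action, draw the labels independently from their probability vectors. Edge $(u,v)$ is satisfied with probability $\|p_v\|^2$, and $\E V^2$ is the average of this quantity over edges. So if at most a fraction $\delta$ can be satisfied, every action has $\E|V|\le\sqrt\delta$.

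In case (I) use the loss $Y+(Y'-Y)|V|$. The optimal value is at most $\rho[Y']$ for satisfiable instances, and at least $\rho[Y]-\omega(\sqrt\delta)$ for the others. In case (II) use the affine loss $\frac{1+V}2Y+\frac{1-V}2Y'$. The two bounds are then $\rho[Y]$ and $\rho[(Y+Y')/2]-\omega(\sqrt\delta)$. For small $\delta$ there is a constant gap in both cases.
\end{proof}

\end{document}
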